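# On the Number of Binary Confounders Needed to Explain Away an Association

Claude

*Autonomous unpublished manuscript*

Robins and Wasserman (1999) studied a normal linear model with matched priors. They showed that a sample of size $n$ says nothing about whether $X$ causes $Y$ once the number of potential confounders exceeds $\frac12\log_2 n$ by an amount tending to infinity. We ask how many confounders are needed, in a nonparametric model, before *any* prior can make confounding look like causation. Our confounders are binary, with no limit on their strength or interactions. Under the true distribution, $X\in[0,1]^d$ has a bounded density, and the conditional density of $Y$ is bounded away from zero and Hölder smooth of order $s$ in $x$, uniformly in $y$.

We prove that the answer, in the worst case over this class, is $\gamma\log_2 n+O(\log\log n)$, where, with $t=s/d$,

$$
\gamma=\begin{cases}2-4t, & 0<t\le 1/4,\\ 1/(2t)-1, & 1/4\le t\le 1/\sqrt{12},\\ 2/(1+6t), & 1/\sqrt{12}\le t\le 1/2,\\ 1/(1+2t), & t\ge 1/2.\end{cases}
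$$

Above this threshold, no valid test of "no causation" has asymptotic power exceeding its level anywhere in the class. Below it, an arbitrarily small effect of a suitable fixed shape can be established by a test aimed at that effect. In this model the coefficient $1/2$ can therefore be lowered when $s>d/2$ and must be raised when $s<d/2$.

## 1. Introduction

The argument of Robins and Wasserman has two ingredients. The number of confounders grows with the sample size, and the graphs with and without an arrow from $X$ to $Y$ are assumed to induce comparable priors on the distribution of $(X,Y)$. The second ingredient grants that confounding can reproduce whatever causation produces. If each confounder takes finitely many values, this is false for every finite number of confounders. The most one can ask is that confounding reproduce what is visible in $n$ observations. We determine how many confounders this takes.

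It is known that a confounder with few values leaves a trace in the rank of the joint distribution. Janzing et al. (2011), Sgouritsa et al. (2013) and Mazaheri et al. (2026) use this for causal discovery. Kasahara and Shimotsu (2014) and Kwon and Mbakop (2021) use it to estimate the number of latent classes, and Donoho (1988) studied one-sided inference about the complexity of a mixture. Robins et al. (2003) showed that faithfulness does not yield uniformly consistent causal tests. We know of no earlier sharp threshold for a smoothness class when the number of latent classes grows with $n$.

Two standard arguments, recalled in section 3, show that the coefficient $\min\{2,1/(2t)\}$ suffices. Section 4 lowers it to $\gamma$, which is strictly smaller for every $t$. Section 5 constructs an example showing that $\gamma$ cannot be lowered. Sections 6 and 7 discuss assumptions and implications, and section 8 contains one deferred proof.

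## 2. A Causal Model with Binary Confounders

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times[0,1]$, where $X$ precedes $Y$. The unobserved vector $U=(U_1,\dots,U_k)$ contains all common causes, and each $U_i$ is binary. Let $\mathcal N_K$ be the set of mixtures of $K$ product distributions,

$$Q=\sum_{u=1}^K\pi_u\,\mu_u\otimes\nu_u .$$

The weights and factors are arbitrary; no smoothness is asked of them. We call the terms *classes*. The graphs with no arrow from $X$ to $Y$ generate exactly $\mathcal N_{2^k}$.

Fix $s>0$ and $L>1$. Let $\mathcal P$ be the set of distributions with the following properties:

1. The law $\mu$ of $X$ has density at most $L$.
2. The conditional density of $Y$ satisfies $p(y\mid x)\ge 1/L$.
3. For every $y$, the partial derivatives of $x\mapsto p(y\mid x)$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

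Let $m_n$ and $m_n^*$ be the prior predictive densities of the sample with and without the arrow, relative to a common dominating measure. The Bayes factor against causation is $B_n=m_n^*/m_n$. The priors, like $k$, may depend on $n$. The ability of confounding to imitate $P$ is measured by

$$\Delta_n(P,K)=\inf \mathrm{TV}(P^n,\;E\,Q^n),$$

where the infimum is over random elements $Q$ of $\mathcal N_K$.

Throughout, $\ell=\log n$ and $n$ is large. The letters $c,C$ without subscripts denote positive constants, which may depend on $d,s,L$. Comparing the expressions that define $\gamma$ gives

$$\gamma=\max\Big\{\frac1{1+2t},\ \frac2{1+6t},\ (1-2t)\min\Big(2,\frac1{2t}\Big)\Big\}.\tag{1}$$

We shall use two elementary facts.

**LEMMA 1.** If $P=\sum_a w_aP_a$ is a finite mixture, then $\Delta_n(P,\sum_aK_a)\le\sum_a\Delta_n(P_a,K_a)$.

*Proof.* Draw an $n$-sample from each $P_a$ and draw $n$ labels with probabilities $w_a$. Selecting observations according to the labels gives a sample from $P$. Now replace the samples, one at a time, by samples from independent imitations $Q_a$. The result is a sample from $\sum w_aQ_a$, and the errors add. ∎

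**LEMMA 2.** Let $|f(x)|\le1/2$, $|g(y)|\le 1/2$ and $\int g\,dy=0$. For any set $A$ of $x$-values, the measure $1_A(1+fg)\,d\mu\,dy$ is a sum of two nonnegative product measures, each of mass $\mu(A)/2$.

*Proof.* If $\bar f$ is the $\mu$-average of $f$ on $A$, then
$$1+fg=\tfrac12\sum_\pm\{1\pm(f-\bar f)\}\{1+\bar fg\pm g\}.\qquad∎$$

## 3. Analysis Using Rank

Every contingency table formed from $Q\in\mathcal N_K$ has rank at most $K$. So with $k$ fixed, a table of larger rank will eventually establish causation. There are two easy ways to defeat this reasoning by letting $K$ grow.

The first is approximation. Replacing $p(y\mid x)$ by a piecewise polynomial in $x$ on $M$ cubes gives rank $O(M)$ and error $O(M^{-t})$. The error is invisible when $M\gg n^{1/(2t)}$.

The second is resampling, as in Diaconis and Freedman (1980) and Müller, Luo and Barber (2025). Let $Q$ be the empirical distribution of $N$ draws from $P$. Then $Q\in\mathcal N_N$. Given that no draw is selected twice, a sample from $Q$ has law $P^n$. Hence, for every $P$,

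$$\Delta_n(P,N)\le n^2/N.\tag{2}$$

To do better, we shall reproduce the coarse structure of $P$ exactly and replace its fine structure by a random, nearly unbiased approximation of low rank. A single realization may be far from $P$. Its error, however, points in a direction that the analyst does not know.

## 4. An Asymptotic Analysis with Many Confounders

Suppose the $x$-space is divided into $M$ cells, each of $\mu$-mass at most $L/M$, and let $i(x)$ be the cell containing $x$. A *layer* of amplitude $\varepsilon$ is a distribution whose density with respect to $d\mu\,dy$ is

$$1+\varphi(x)\,c_{i(x)}(y),\qquad |\varphi|\le1,\quad |c_i|\le\varepsilon,\quad \int c_i\,dy=0 .$$

The following estimate is proved in section 8.

**LEMMA 3.** Let $P$ be a layer with $M$ cells and amplitude $0<\varepsilon\le\ell^{-4}$, and let $M_*=\min(M,n^2)$. Then $\Delta_n(P,K)\le C\ell^{-3}$ for some

$$K\le C\ell^{13}\big(1+n\varepsilon^2+n\varepsilon^3\sqrt{M_*}+M_*\varepsilon^2\big).\tag{3}$$

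Now let $P\in\mathcal P$. At level $j$, divide $[0,1]^d$ into $M_j=2^{jd}$ equal cubes with centers $x_i$. On each cube let $p_j(y\mid x)$ be the Taylor polynomial in $x$ of degree $\lceil s\rceil-1$ at the center. Then $|p-p_j|\le CM_j^{-t}$, and differentiation under the integral gives $\int p_j\,dy=1$.

Let $j_0$ be the first level with $M_{j_0}\ge n^\gamma$, and $j_1$ the first with $M_{j_1}^{2t}\ge n\ell$. Since $\gamma<1/(2t)$, we have $j_0\le j_1$. The function $p_{j_1}$ is a conditional density, and its $\chi^2$ divergence from $p$ is at most $C/(n\ell)$. Replacing $p$ by $p_{j_1}$ therefore changes the law of the sample by at most $C\ell^{-1/2}$ in total variation.

Expand $p_{j_0}$, and each $p_j-p_{j-1}$ with $j_0<j\le j_1$, in the monomials of the local variable $2^j(x-x_{i(x)})$ at its own level. The coefficients of a polynomial of fixed degree on $[-\frac12,\frac12]^d$ are bounded by a constant times its supremum. We obtain

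$$p_{j_1}=\bar p+r_1+\dots+r_H,\qquad H\le C\ell .$$

Here $\bar p(y\mid x)$ is the value of $p$ at the center of the level-$j_0$ cube containing $x$. Each $r_a$ has the form $\varphi(x)c_{i(x)}(y)$ with $\int c_i=0$. Terms at level $j_0$ have $|\varphi|\le1/2$ and $|c_i|\le C2^{-j_0}$. Terms at level $j>j_0$ have $|\varphi|\le 1$ and $|c_i|\le CM_j^{-t}$. Rewrite the expansion as a mixture:

$$p_{j_1}=\Big(\bar p-\frac1L\Big)+\frac1{LH}\sum_{a=1}^H(1+LHr_a).\tag{4}$$

The first term is nonnegative and uses $M_{j_0}$ classes. By lemma 2, each layer at level $j_0$ is represented exactly with $2M_{j_0}$ classes.

Every other layer has $M$ cells, where $n^\gamma\le M\le C(n\ell)^{1/(2t)}$, and amplitude $\varepsilon=C\ell M^{-t}\le \ell^{-4}$. We bound the three nonconstant terms of (3) using the three entries of (1).

- First, $nM^{-2t}\le n^{1-2t\gamma}\le n^\gamma$.
- Second, if $t\ge1/6$, then $nM^{-3t}\sqrt{M_*}\le n^{1+\gamma(1/2-3t)}\le n^\gamma$. If $t<1/6$, the same quantity is at most $nM_*^{1/2-3t}\le n^{2-6t}\le n^\gamma$.
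- Third, $M_*M^{-2t}\le1$ if $t\ge1/2$. Otherwise it is at most $M_*^{1-2t}\le C\ell n^\gamma$.

Each such layer is thus imitated to within $C\ell^{-3}$ by $C\ell^{16}n^\gamma$ classes. By lemma 1, $C\ell^{17}n^\gamma$ classes imitate $P$ to within $C\ell^{-1/2}$, uniformly over $\mathcal P$.

Finally, consider a prior on $\mathcal P$. The class is separable in total variation, so it has a countable $n^{-2}$-net. Draw $P$ from the prior, move to the first net point within $n^{-2}$ of it, and draw $Q$ from the imitation of that point. This defines a no-arrow prior with $\int|m_n^*-m_n|\to0$. Hence $\int|B_n-1|\,m_n\to0$. These calculations prove our first theorem.

**THEOREM 1.** If $k\ge\gamma\log_2n+24\log_2\log n$, then $\sup_{P\in\mathcal P}\Delta_n(P,2^k)\to0$. Moreover:

(a) A test with level $\alpha$ over $\mathcal N_{2^k}$ has power at most $\alpha+o(1)$, uniformly over $\mathcal P$.

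(b) For any priors under the arrow that are concentrated on $\mathcal P$, there are no-arrow priors such that $B_n\to1$ in probability, under the prior predictive law of either hypothesis.

Part (a) applies even to an analyst who has guessed the true distribution exactly and designs the test for it.

## 5. An Example with Fewer Confounders

We now show that $\gamma$ cannot be reduced. We first construct finite tables that few classes cannot imitate, and then place one table at each scale inside a single density.

### 5.1 Two Tools

The first tool is the usual quadratic test, of which the collision test (see Paninski 2008) is a close relative. Let $\Phi$ map a finite sample space into a Euclidean space. For $Z,Z'$ independent with law $Q$, put

$$v(Q)^2=E\langle\Phi(Z),\Phi(Z')\rangle^2,\qquad D(Q)=\|E_Q\Phi-E_P\Phi\|^2 .$$

**LEMMA 4.** Suppose $v(P)>0$ and $n\ge2$. There is a test that accepts with probability at least $.99$ under $P$, and at most $.01$ under every $Q$ with $D(Q)\ge C\{v(P)+v(Q)\}/n$.

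*Proof.* Average $\langle\Phi(Z_a)-E_P\Phi,\Phi(Z_b)-E_P\Phi\rangle$ over pairs $a\ne b$. Under $Q$ this statistic has mean $D(Q)$. Let $\delta=E_Q\Phi-E_P\Phi$ and let $\Sigma$ be the covariance of $\Phi$. Since $0\preceq\Sigma\preceq E_Q\Phi\Phi^\top$, we have $\|\Sigma\|_F\le v(Q)$. The variance is therefore

$$\frac{4\delta^\top\Sigma\delta}{n}+\frac{2\|\Sigma\|_F^2}{n(n-1)}\le\frac{4D(Q)v(Q)}n+\frac{4v(Q)^2}{n^2}.$$

Accept when the statistic is at most $20v(P)/n$, and apply Chebyshev's inequality. ∎

The second tool is a form of the standard discrepancy bound for random matrices. Write $\lambda=\log M$.

**LEMMA 5.** Let $W$ be a matrix of independent fair signs with at most $M^2$ rows and at most $M^2$ columns. With probability tending to one as $M\to\infty$, all vectors $f,g$ satisfy

$$|f^\top Wg|\le C\lambda\,(\|f\|_1\|g\|_2+\|f\|_2\|g\|_1).\tag{5}$$

*Proof.* There are at most $M^{2(a+b)}$ submatrices of size $a\times b$. By Hoeffding's inequality and a union bound, with probability tending to one, for all $a,b$ each has sum at most $\sqrt{8\lambda}\,(a\sqrt b+b\sqrt a)$ in absolute value.

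For $f\ge0$ write $f=\int_0^\infty1_{S_u}du$, where $S_u=\{f>u\}$. Then $\int|S_u|\,du=\|f\|_1$. With the entries in decreasing order,
$$\int|S_u|^{1/2}du=\sum_jf_j(\sqrt j-\sqrt{j-1})\le C\sqrt\lambda\,\|f\|_2 .$$
Do the same for $g$, and split general vectors into positive and negative parts. ∎

### 5.2 Three Tables

Let $X$ take values $i\le M$. Let $Y$ take values $(a,\zeta)$, with $a\le M'$ and $\zeta=\pm1$. Given numbers $|c_{ia}|\le1$ and a fixed $\theta\in(0,1]$, put

$$P(i,a,\zeta)=\frac{1+\varepsilon\zeta c_{ia}}{2MM'},\qquad\varepsilon=\theta M^{-t}.\tag{6}$$

We distinguish three cases and define an exponent $\beta$ in each.

| Case | Range of $t$ | $\beta$ | $\beta\gamma$ | $M'$ |
|---|---|---|---|---|
| A | $t\ge1/2$ | $1+2t$ | $1$ | $M$ |
| B | $t<1/\sqrt{12}$ | $\max(1/2,2t)$ | $1-2t$ | $M$ |
| C | $1/\sqrt{12}\le t<1/2$ | $1/2+3t$ | $1$ | $M^2$ |

**LEMMA 6.** There are arrays $(c_{ia})$, depending on $M$ and $t$ but not on $\theta$, with the following property. For each fixed $\theta$ and all large $M$, a test based on $n_M=\lceil\lambda^5M^\beta\rceil$ observations separates (6) from all of $\mathcal N_K$, where $K=\lfloor M^{\beta\gamma}/\lambda^3\rfloor$, with both error probabilities at most $.03$.

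*Proof.* We run at most three tests from lemma 4 and decide for $P$ if all accept. It is enough that each $Q\in\mathcal N_K$ meets the condition of lemma 4 for one of them. Write $Q=\sum\pi_u\mu_u\otimes\nu_u$ and $g_u(a)=\nu_u(a,+)-\nu_u(a,-)$, so that $\|g_u\|_1\le1$.

*Case A.* Let $(c_{ia})$ be a sign matrix satisfying (5). Its squared Frobenius norm is $M^2$ and its squared operator norm is at most $C\lambda^2M$. Its top $K$ singular values therefore account for at most half the squared Frobenius norm.

Let $\Phi$ be the indicator vector of $(i,a,\zeta)$. The matrix $Q(i,a,+)-Q(i,a,-)$ has rank at most $K$, and its counterpart under $P$ is $\varepsilon c_{ia}/M^2$. The Eckart–Young theorem gives $D(Q)\ge\varepsilon^2/(4M^2)$. Also $v(P)\le1/M$ and $v(Q)\le1/M+\sqrt{D(Q)}$. Lemma 4 applies because $n_M\varepsilon^2/M\to\infty$.

*A reduction for cases B and C.* Call $Q$ *spread* if its marginals on $i$ and on $a$ have squared Euclidean norms at most $2/M$ and $2/M'$, respectively. Under $P$ both marginals are uniform.

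Take $\Phi$ to be the indicator vector of $i$. If the first bound fails, then $D(Q)>1/M$ and $v(P)+v(Q)\le3\sqrt{D(Q)}$, so $C\sqrt M$ observations suffice in lemma 4. The same argument applies to $a$. Since $n_M/\sqrt{M'}\to\infty$, two tests dispose of every $Q$ that is not spread.

For nonnegative vectors, the sum of the squared norms is at most the squared norm of the sum. By Cauchy–Schwarz, a spread $Q$ therefore satisfies

$$\sum_u\pi_u\|\mu_u\|_2\le\sqrt{2K/M},\qquad\sum_u\pi_u\|g_u\|_2\le\sqrt{2K/M'}.\tag{7}$$

*Case B.* Again let $(c_{ia})$ be a sign matrix satisfying (5), and take $\Phi=\zeta c_{ia}$. Then $v\equiv1$ and $E_P\Phi=\varepsilon$. For spread $Q$, (5) and (7) give

$$|E_Q\Phi|\le C\lambda\sum_u\pi_u(\|\mu_u\|_2+\|g_u\|_2)\le C\lambda\sqrt{K/M}=o(\varepsilon).$$

Lemma 4 applies because $n_M\varepsilon^2\to\infty$.

*Case C.* Here the table has rank far below $K$, so the argument must rest on nonnegativity. Put

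$$\Lambda=\lambda^2M^t,\qquad T=\lceil100\Lambda^2\rceil,\qquad R=\lceil\lambda^6M^{2t}\rceil=o(M).$$

Independently draw $\omega_1,\dots,\omega_M$ uniformly from $\{\pm R^{-1/2}\}^R$ and $w_1,\dots,w_{M^2}$ uniformly from $\{\pm1\}^R$. Let $W$ have columns $w_a$, and let $\Gamma=WW^\top/M^2$.

Fix a $1/(10\Lambda)$-net of the unit sphere of $\mathbb R^R$ with at most $(1+20\Lambda)^R$ points. Given a list of $K$ net points, call a vector *reachable* if it is $\Lambda$ times an average of $T$ terms, each zero or on the list. With probability tending to one, the following hold.

(i) $|\langle\omega_i,w_a\rangle|\le4\sqrt\lambda$ for all $i,a$, and $|\langle w_a,w_{a'}\rangle|\le4\sqrt{R\lambda}$ for $a\ne a'$.

(ii) $W$ satisfies (5), and $\|\Gamma-I\|_{\rm op}\le1/10$.

(iii) There is no list for which at least half of the $\omega_i$ lie within $2/5$ of a reachable vector.

Property (i) follows from Hoeffding's inequality. Property (ii) follows from lemma 5 and $E\|\Gamma-I\|_F^2\le R^2/M^2$.

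For (iii), two unit vectors in one ball of radius $2/5$ have inner product above $1/2$. So a fixed ball contains $\omega_i$ with probability at most $e^{-R/8}$. A list has at most $(K+1)^T=e^{o(R)}$ reachable vectors, and hence violates (iii) with probability at most $2^Me^{-RM/20}$. There are only $e^{O(RK\lambda)}=e^{o(RM)}$ lists.

Fix vectors satisfying (i)–(iii), and set $c_{ia}=\langle\omega_i,w_a\rangle/(4\sqrt\lambda)$. Let $\Phi(i,a,\zeta)\in(\mathbb R^R)^M$ have $\zeta w_a$ in block $i$ and zero elsewhere. For every spread law, including $P$, property (i) gives

$$v^2\le32R\lambda/M+2R^2/M^2\le34R\lambda/M.\tag{8}$$

Put $\eta=\varepsilon/(4\sqrt\lambda)$. Block $i$ of $E_P\Phi$ is $(\eta/M)\Gamma\omega_i$. Block $i$ of $E_Q\Phi$ is $(\eta/M)z_i$, where

$$z_i=\frac M\eta\sum_u\pi_u\,\mu_u(i)\,Wg_u .$$

Thus all the $z_i$ are nonnegative combinations of the same $K$ unit vectors, the directions of the $Wg_u$. Let $\tau_i$ be the sum of the coefficients for $z_i$. If $Q$ is spread, then (5) and (7) give

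$$\frac1M\sum_i\tau_i=\frac1\eta\sum_u\pi_u\|Wg_u\|\le\frac{C\lambda}\eta\Big(1+\frac{\sqrt{2RK}}M\Big)\le\frac\Lambda4 .$$

Suppose that $M^{-1}\sum_i\|z_i-\Gamma\omega_i\|^2\le1/400$. By Markov's inequality, at least half of the indices have both $\tau_i\le\Lambda$ and $\|z_i-\Gamma\omega_i\|\le1/10$. For these, $\|z_i-\omega_i\|\le1/5$ by (ii).

We now use Maurey's sampling argument (Pisier 1981). For such an index, $z_i/\Lambda$ is the mean of a distribution on the $K$ unit vectors and zero. An average of $T$ draws has mean squared error at most $1/T$, so some such average is within $1/(10\Lambda)$ of $z_i/\Lambda$. Moving the $K$ unit vectors to the net costs another $1/(10\Lambda)$. Hence $\omega_i$ lies within $2/5$ of a reachable vector, and (iii) is contradicted.

It follows that $D(Q)\ge\eta^2/(400M)=c\theta^2\lambda^{-1}M^{-1-2t}$. By (8),
$$\{v(P)+v(Q)\}/n_M\le C\lambda^{-3/2}M^{-1-2t},$$
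so lemma 4 applies. ∎

### 5.3 One Density for All Sample Sizes

Let $\psi$ be a smooth function with $0\le\psi\le1$, equal to one on $[-\frac14,\frac14]^d$ and supported inside $(-\frac12,\frac12)^d$. For each large $j$, take the array of lemma 6 with $M=M_j$. Divide $I_j=(\frac1{j+1},\frac1j]$ into $2M'$ equal intervals labeled $(a,\zeta)$. For $x$ in the $i$th cube of level $j$ and $y$ in the interval $(a,\zeta)$, define

$$h(x,y)=2^{-js}\,\psi(2^j(x-x_i))\,\zeta\,c_{ia}.$$

Set $h=0$ elsewhere. Then $|h|\le1$ and $\int h\,dy=0$. Only one level is present at any given $y$, so the Hölder norms of $h(\cdot,y)$ are uniformly bounded. Let $P_\theta$ have $X$ uniform and

$$p_\theta(y\mid x)=1+\theta h(x,y).$$

There is $\theta_0\in(0,1/2]$ such that $P_\theta\in\mathcal P$ for $0<\theta\le\theta_0$.

Fix such a $\theta$. Let $j$ be the last level with $M_j^\beta\le n/\ell^{10}$. Then $\lambda\asymp\ell$ and $n_M\le Cn/\ell^5$. Since $\gamma<2$, the number of classes in lemma 6 is at least $cn^\gamma\ell^{-23}$.

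Retain the observations for which $X$ is in the central subcube, of half the side length, of a level-$j$ cube, and $Y\in I_j$. This event is a product set, so conditioning on it preserves $\mathcal N_K$. So does passing to the labels $(i,a,\zeta)$. Under $P_\theta$ the event has probability $2^{-d}/\{j(j+1)\}\ge c/\ell^2$, and the labels follow exactly the table (6).

Declare causation if the retained observations fill $\lceil\ell^2\rceil$ batches of size $n_M$ and the test of lemma 6 decides for (6) in a majority of them. The batches need only $Cn/\ell^3$ observations. By binomial tail bounds, both error probabilities are at most $e^{-c\ell^2}$.

The test also controls the Bayes factor. Let $A_n$ be the event that causation is declared. Suppose the arrow prior has a component, of weight at least $n^{-b}$, under which the observed law is $P_{\theta'}$ with $\theta'$ uniform on $(0,\theta_0]$. When $|\theta'-\theta|\le1/n$ we have $p_{\theta'}/p_\theta\ge1-2/n$. Hence $m_n$ is at least $cn^{-b-1}$ times the density of $P_\theta^n$, and

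$$E_\theta[B_n1_{A_n}]\le Cn^{b+1}\int_{A_n}m_n^*\le Cn^{b+1}e^{-c\ell^2}\to0 .$$

Since $P_\theta^n(A_n)\to1$, this proves the converse to theorem 1.

**THEOREM 2.** Let $k\le\gamma\log_2n-24\log_2\log n$, and fix $\theta\in(0,\theta_0]$.

(a) For large $n$ there is a test of $\mathcal N_{2^k}$ whose level, and whose type II error at $P_\theta$, are at most $e^{-c\log^2n}$. In particular, $\Delta_n(P_\theta,2^k)\to1$.

(b) Suppose that, for some fixed $b$, the arrow prior has a component of weight at least $n^{-b}$ that is uniform on the family $\{P_{\theta'}:0<\theta'\le\theta_0\}$. Then $B_n\to0$ in $P_\theta$-probability, for every sequence of no-arrow priors.

*Remark:* Part (b) holds even if the absence of confounders has prior probability zero. It involves the priors only through the law of $(X,Y)$, and confounded graphs with an arrow also generate $P_\theta$. To see this, let $U$ depend on $(X,Y)$ and factor the joint law in the order $U,X,Y$.

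## 6. Dependence on the Assumptions

*Independent confounders.* We allowed $U$ any distribution, whereas the linear model of Robins and Wasserman has independent confounders. When $X$ is uniform, as in the example, the threshold is the same for independent fair coins. Theorem 2 already covers that case.

For theorem 1, round $L$, $H$ and the integers $N,B,J$ of section 8 up to powers of two, adding zero terms where needed, and round $m$ down to a power of two. This changes only constants. By (4) and lemma 2, each class probability is then an integer multiple of $1/(2LHM_{j_0})$ or of $1/(2LHBGJ)$. These denominators are powers of two no larger than $C\ell^{17}n^\gamma\le2^k$. So the class can be taken to be a function of $k$ fair coins.

*Faithfulness.* Regard $U$ as one vertex. Mix the conditional laws of $X$ and of $Y$ given $U$, with weight $\delta$, with those of a faithful model having the same law of $U$. Each independence not implied by the graph is a polynomial identity in $\delta$ that fails at $\delta=1$. It therefore holds for only finitely many $\delta$. Any other choice of $\delta\in(0,n^{-2})$ makes an imitation faithful and changes the law of the sample by $O(1/n)$.

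*More values.* If each confounder takes $q$ values, replace $\log_2$ by $\log_q$ in both theorems. Some limit on the confounders is needed, since the single continuous confounder $U=X$ explains every distribution.

*No smoothness.* By (2), every distribution can be imitated if $k-2\log_2n\to\infty$. Because $\gamma\to2$ as $t\to0$, theorem 2 shows that no smaller coefficient works for all distributions, even among densities uniformly close to one.

## 7. Implications

In this model, causal inference does become impossible at a logarithmic number of confounders, as Robins and Wasserman argued. No comparability assumption on the priors is needed for the testing form of that conclusion. For a scalar exposure and a positive Lipschitz conditional density, about $\frac13\log_2n$ binary confounders suffice.

A small effect is not, however, necessarily undetectable. If $P_\theta$ is generated without confounding, every causal risk ratio lies between $(1-\theta)/(1+\theta)$ and its reciprocal. Yet the arrow is established against confounders of unlimited strength. When $s<d/4$, this remains so even if the confounders divide the population into more classes than there are observations.

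We do not offer the example as a practical method. It is artificial, it is not smooth in $y$, and the powers of $\log n$ have not been optimized. The validity of the test requires only a bound on the number of confounders, but its power depends on aiming at the right alternative. Further restrictions on the true distribution may lower the threshold; theorem 1 remains valid under any such restriction.

## 8. Imitating a Single Layer

We prove lemma 3. The comparison of a mixture with a fixed law uses the second moment method (Ingster and Suslina 2003). Our random approximation is an average of rank-one terms, much like the Wishart matrices studied by Bubeck et al. (2016). The additional task here is to keep every class nonnegative.

We use two published inequalities.

- A polynomial $Z$ of degree two in independent fair signs satisfies $\|Z\|_r\le(r-1)\|Z\|_2$ for $r\ge2$ (Bonami 1970). If $EZ=0$ and $\|Z\|_2\le1/(2e)$, expanding the exponential gives $Ee^Z\le\exp(C\|Z\|_2^2)$.
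- The average $S$ of $J$ independent, centered vectors of norm at most $V$ in a separable Hilbert space satisfies $\Pr(\|S\|\ge xV/\sqrt J)\le2e^{-x^2/2}$ (Pinelis 1994, theorem 3.5).

*Step 1: reducing the number of cells.* Let $N=\lceil n^2\ell^3\rceil$. If $M>N$, draw $N$ cells independently according to $\mu$, and average the $N$ conditional laws of $P$ given these cells. As in (2), this changes the law of the sample by at most $\ell^{-3}$. If $x$ is tagged with the number of the draw, the average is a layer with $N$ cells of mass $1/N$. Removing the tag preserves $\mathcal N_K$. So we may assume $M\le N$, and hence $M\le2\ell^3M_*$.

*Step 2: groups and bands.* Let $m=\min(M,\lfloor\varepsilon^{-2}\ell^{-8}\rfloor)$. Divide the cells into $G=\lceil M/m\rceil$ groups of at most $m$ cells. Then

$$G\le2M/m,\qquad G\le C(1+\ell^{11}M_*\varepsilon^2).\tag{9}$$

In one group, let $\mathbf c(y)$ be the vector of the $c_i(y)$. The matrix $\int\mathbf c\,\mathbf c^\top dy$ has trace at most $m\varepsilon^2$. Let $\Pi_0$ be its spectral projection for $[0,\varepsilon^2]$, and $\Pi_b$ that for $(4^{b-1}\varepsilon^2,4^b\varepsilon^2]$ when $b\ge1$. For some $B\le C\ell$ common to all groups, $\sum_{b<B}\Pi_b=I$. The rank $R$ of $\Pi_b$ is at most $4^{1-b}m$.

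The layer is the average of the $B$ densities defined, group by group, by

$$p^{(b)}(x,y)=1+B\varphi(x)\,(\Pi_b\mathbf c(y))_{i(x)} .$$

They lie in $[\frac12,\frac32]$, since $B\varepsilon\sqrt m\le C\ell^{-3}$. By lemma 1 we may treat each separately. Fix $b$ and write $p=p^{(b)}$.

*Step 3: the random classes.* In one group, let $e_1,\dots,e_R$ be orthonormal eigenvectors spanning the range of $\Pi_b$. With independent fair signs $\sigma_j$, put $z=\sum_j\sigma_je_j$ and

$$f(x)=\varphi(x)z_{i(x)}/\ell,\qquad g(y)=B\ell\,\langle z,\mathbf c(y)\rangle .$$

Then $E[fg]=p-1$ on the group, and $\int g=0$. Take

$$J=\lceil\ell^6n\varepsilon^2/\sqrt G\,\rceil$$

independent copies $(f_u,g_u)$, and set $q=1+J^{-1}\sum_uf_ug_u$ on the group. Do this independently in all groups. The function $q$ integrates to one but may be negative.

Truncate each $f_u$ and $g_u$ at $\pm1/4$, and subtract from the truncated $g_u$ its integral. Let $\tilde q$ be the resulting version of $q$. By lemma 2, it is the density of a member of $\mathcal N_{2GJ}$.

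At any fixed point, $f$ and $g$ are sums of signs whose squared coefficients total at most $\ell^{-2}$. By Hoeffding's inequality, truncation and recentering change them by at most $Ce^{-c\ell^2}$ in mean square. Hence $E\|q-\tilde q\|_1\le Ce^{-c\ell^2}$, and the event $\mathcal E=\{\|q-\tilde q\|_1\le n^{-2}\}$ has probability at least $1-1/n$. On this event,

$$\|q^{\otimes n}-\tilde q^{\otimes n}\|_1\le(1+n^{-2})^n-1\le2/n.\tag{10}$$

*Step 4: the second moment.* Use the inner product $\langle F,F'\rangle=\int FF'p^{-1}d\mu\,dy$. In one group,

$$\xi:=fg-E[fg]=\sum_{j\ne l}\sigma_j\sigma_l\,\phi_{jl},\qquad\phi_{jl}=B\varphi(x)\,(e_j)_{i(x)}\,e_l^\top\mathbf c(y),$$

with all functions set to zero off the group. We have $p\ge1/2$, cell masses at most $L/M$, and eigenvalues at most $4^b\varepsilon^2$. So every array $(a_{jl})$ satisfies

$$\Big\|\sum a_{jl}\phi_{jl}\Big\|^2\le\rho^2\sum a_{jl}^2,\qquad\rho^2=2LB^24^b\varepsilon^2/M .$$

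Thus $\|\xi\|\le\rho R$. By duality, $\sum_{j,l}\langle\phi_{jl},F\rangle^2\le\rho^2\|F\|^2$, and so $E\langle\xi,F\rangle^2\le2\rho^2\|F\|^2$. The bound on $R$, together with (9) and the choice of $J$, gives

$$\kappa:=\frac{n\rho^2R}J\le\frac{C\ell^2n\varepsilon^2}{GJ}\le\frac{C\ell^{-4}}{\sqrt G}.$$

Let $q'$ be an independent copy of $q$, and let $S,S'$ be the restrictions of $q-p$ and $q'-p$ to the group. Each is an average of $J$ copies of $\xi$. Given $S'$, the function $F=nS'/J$ satisfies $\rho\|F\|\le\kappa$. Applying Bonami's inequality to each copy, and then Pinelis's inequality to $S'$, we obtain

$$Ee^{n\langle S,S'\rangle}\le E\exp\big(Cn^2\rho^2\|S'\|^2/J\big)\le1+C\kappa^2 .$$

The groups are independent and have disjoint supports, so

$$Ee^{n\langle q-p,\,q'-p\rangle}\le\exp(C\ell^{-8}).\tag{11}$$

Since $\Delta_n$ is nondecreasing in $n$, we may add one observation if necessary and assume that $n$ is odd. Then $(1+w)^n\le e^{nw}$ for every real $w$. The signed density $\bar q=E[q^{\otimes n}\mid\mathcal E]$ integrates to one. Writing $\mathcal E'$ for the event corresponding to $q'$, (11) gives

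$$\int\frac{\bar q^{\,2}}{p^{\otimes n}}=E\big[(1+\langle q-p,q'-p\rangle)^n\mid\mathcal E,\mathcal E'\big]\le\frac{\exp(C\ell^{-8})}{(1-1/n)^2}.$$

By Cauchy–Schwarz, $\|\bar q-p^{\otimes n}\|_1\le C\ell^{-4}$. By (10), the law of $\tilde q$ given $\mathcal E$ therefore imitates $p$ to within $C\ell^{-4}$.

Summing over the $B$ bands gives total error $C\ell^{-3}$. The number of classes used is

$$2BGJ\le C\ell\big(G+\ell^6n\varepsilon^2\sqrt G\big),$$

which by (9) is at most the right side of (3). ∎
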